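\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\tw}{\tilde{\boldsymbol{w}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Be}{\mathrm{Beta}}

\title{A characterization of the exact two-stage finite-mixture representations of species sampling processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Species sampling processes (SSPs) supply many of the discrete priors used in Bayesian mixture modeling. Mena, Merkatas, Nicoleris and Rodr\'iguez showed that a proper SSP is the conditional average of certain finite random measures, whose number of atoms is in general unbounded. We determine all finite mixtures with this property, for every SSP, proper or not. Finite weights can serve as a second stage if and only if their ranked remainders are, in conditional mean, no larger than those of the SSP. We develop two consequences. (i) The number of atoms can be prescribed. Among representations with at most $m$ atoms one is least in convex order, and these optimal representations can be nested in $m$. (ii) The second stage can often be the standard finite mixture with symmetric Dirichlet weights. We characterize the SSPs for which this is possible, and find the order in $m$ of the largest admissible Dirichlet parameter whenever the ranked weights decay at most exponentially with positive probability. Exact thresholds are computed for geometric, Dirichlet and Pitman--Yor priors.
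\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian nonparametrics; convex order; majorization; mixture of finite mixtures; random probability measure.}

\section{Introduction}

Bayesian nonparametric mixtures rest on random probability measures with infinitely many atoms, and much of their theory concerns the passage to finite ones. The question arises for the Dirichlet process \citep{Ferguson1973}, the Pitman--Yor process \citep{PY1997}, normalized completely random measures \citep{RLP2003} and geometric stick-breaking priors \citep{FMW2010}. All of these can be treated together as \emph{species sampling processes} (SSPs); see \citet{Pitman2006}.

Let $G_0$ be a diffuse probability measure on a Polish space $(\mathbb X,\mathcal B_{\mathbb X})$. An SSP with base measure $G_0$ is
\[
G=\sum_{j\ge1}w_j\delta_{\theta_j}+w_0G_0,\qquad w_0=1-\sum_{j\ge1}w_j\ge0,
\]
where the atoms $\bth=(\theta_j)_{j\ge1}$ are i.i.d.\ from $G_0$ and independent of the nonnegative weights $\bw=(w_j)_{j\ge1}$. It is \emph{proper} if $w_0=0$ a.s., and we call it \emph{finite} if, in addition, only finitely many weights are nonzero. The standard finite SSP is
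\[
D_{m,\gamma}=\sum_{i=1}^m u_i\delta_{\theta_i},\qquad (u_1,\dots,u_m)\sim\mathrm{Dirichlet}(\gamma,\dots,\gamma).
\]
A prior on $m$ turns it into a mixture of finite mixtures, or MFM \citep{RG1997,MH2018}.

Finite SSPs usually enter as approximations, as in the convergence of $D_{m,\alpha/m}$ to a Dirichlet process \citep{IZ2002}. Starting from the slice samplers of \citet{Walker2007} and \citet{KGW2011}, \citet[Theorem~1]{Mena2025} found an exact relation. For a proper $G$ and a strictly decreasing schedule $\xi_j\downarrow0$, they put $s_k=\sum_{j\le k}w_j/\xi_j$, draw $K=k$ with probability $(\xi_k-\xi_{k+1})s_k$, and give the atom $\theta_j$, $j\le K$, the weight $w_j/(\xi_js_K)$. The resulting measure $G^\star$ satisfies
\begin{equation}\label{eq:exact}
\EE[G^\star(A)\mid\bw,\bth]=G(A)\quad\text{a.s.},\qquad A\in\mathcal B_{\mathbb X}.
\end{equation}
In later work, \citet{Mena2026} characterized the laws of $K$ that can be reached in this way, still using the first $K$ atoms of a fixed enumeration. That restriction forces $\PP(K>k\mid\bw)\ge\sum_{j>k}w_j$. Hence $K$ is unbounded whenever $G$ has infinitely many atoms. For a Pitman--Yor process with discount $\sigma\ge1/2$, whose ranked weights are of order $j^{-1/\sigma}$, it has infinite mean under every schedule and every enumeration. The finite weights, moreover, are dictated by the schedule.

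We show that \eqref{eq:exact} is governed by a single condition. Write
\[
R_k(\bw)=1-(\text{sum of the $k$ largest of }w_1,w_2,\dots)
\]
for the $k$th \emph{ranked remainder}. For any SSP, a random finite probability vector $\tw$ can be placed on suitably selected atoms so that \eqref{eq:exact} holds if and only if
\begin{equation}\label{eq:crit}
\EE[R_k(\tw)\mid\bw]\le R_k(\bw)\quad\text{a.s.},\qquad k\ge1.
\end{equation}
This is Theorem~\ref{thm:all}. From it we obtain the best representation with any prescribed number of atoms (Theorem~\ref{thm:best}). We then decide when an SSP is the conditional average of $D_{m,\gamma}$, and how large $\gamma$ can be (Theorem~\ref{thm:dir}).

The arguments belong to the theory of majorization and convex order. For deterministic weights, \citet{MP1965} showed that majorization orders weighted sums of exchangeable variables. \citet{Yu2011} and \citet{LP2018} obtained monotonicity results in the total mass of a Dirichlet process, and \citet[Section~4]{Pitman2018} discusses several orderings of random discrete distributions, including almost sure majorization. Related constructions from survey sampling are credited where they are used.

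\section{From one representation to all of them}

We first enlarge the class of constructions by letting the first stage choose which atoms to keep. A \emph{label sequence} is a sequence $J=(J_i)_{i\ge1}$ in $\mathbb N\cup\{\infty\}$ in which no finite value is repeated. Let $\theta_1',\theta_2',\dots$ be further independent draws from $G_0$. Put $\vartheta_i=\theta_{J_i}$ if $J_i<\infty$, and $\vartheta_i=\theta'_i$ otherwise.

A \emph{two-stage representation} of $G$ consists of a random integer $K$, a probability vector $\tw=(\tilde w_1,\dots,\tilde w_K)$ and a label sequence $J$, with $(\bw,K,\tw,J)$ independent of $(\bth,\bth')$, such that
\[
G^\star=\sum_{i=1}^K\tilde w_i\delta_{\vartheta_i}
\]
satisfies \eqref{eq:exact}. Given $(\bw,K,\tw,J)$ the $\vartheta_i$ are i.i.d.\ from $G_0$, so $G^\star$ is a finite SSP. The atoms $\theta_i'$ account for the diffuse part of $G$ and receive no mass when $G$ is proper. All SSPs below have base measure $G_0$, and finite vectors are padded with zeros.

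\begin{theorem}\label{thm:all}
Let $G$ be an SSP, not necessarily proper.
\begin{enumerate}
\item Let $(K,\tw)$ have an arbitrary conditional law given $\bw$. It can be completed by labels $J$ to a two-stage representation of $G$ if and only if \eqref{eq:crit} holds.
\item For a finite SSP $H$ with weights $\bu$, the following are equivalent.
\begin{enumerate}
\item $G$ has a two-stage representation in which $G^\star$ has the law of $H$.
\item $G$ and $H$ can be coupled so that $\EE[H(A)\mid G]=G(A)$ a.s.\ for every $A\in\mathcal B_{\mathbb X}$.
\item For every $k$ and every continuous, convex, coordinatewise nonincreasing function $\psi$ on $[0,1]^k$,
\begin{equation}\label{eq:test}
\EE\,\psi\big(R_1(\bw),\dots,R_k(\bw)\big)\le\EE\,\psi\big(R_1(\bu),\dots,R_k(\bu)\big).
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

We write $G\preceq H$ when (a)--(c) hold. The coupling in (b) is unrestricted, so allowing the first stage to use the locations of the atoms would produce no further finite SSPs. By monotone convergence, \eqref{eq:test} extends to $\psi(x)=\prod_ix_i^{-t_i}$ with $t_i\ge0$.

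The proof uses countable versions of two classical facts. A nonnegative matrix is \emph{doubly substochastic} if all its row and column sums are at most one.

\begin{lemma}\label{lem:labels}
\begin{enumerate}
\item If $(d_{ij})_{i,j\ge1}$ is doubly substochastic, there is a random label sequence with $\PP(J_i=j)=d_{ij}$ for all $i,j\in\mathbb N$.
\item Let $(a_i)$ and $(w_j)$ be nonnegative and nonincreasing, with $\sum_ia_i=1$ and $\sum_{j\le k}w_j\le\sum_{i\le k}a_i$ for all $k$. Then there is a doubly substochastic matrix with $w_j=\sum_ia_id_{ij}$ for all $j$.
\end{enumerate}
The law in (1) and the matrix in (2) can be chosen as Borel functions of the data.
\end{lemma}

\begin{proof}
Both assertions are known for $N\times N$ matrices and vectors of length $N$, with no condition on $\sum_ia_i$ \citep[Section~2.C]{MOA2011}. In that setting, (1) says that a doubly substochastic matrix is an average of partial permutation matrices.

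For (1), apply this to the $N\times N$ corner, giving the label $\infty$ to all unmatched indices, and take a subsequential weak limit. This works because label sequences form a compact subset of $(\mathbb N\cup\{\infty\})^{\mathbb N}$, in which $\{J_i=j\}$ is open and closed for finite $j$. For (2), apply the finite result to the first $N$ terms and take a subsequential entrywise limit. Fatou's lemma preserves the row and column bounds, and dominated convergence preserves $w_j=\sum_ia_id_{ij}$.

In each case the solutions form the nonempty compact sections of a Borel set. Such a set has a Borel selection by the Arsenin--Kunugui theorem \citep[Theorem~18.18]{Kechris1995}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{(1)} By a monotone class argument, \eqref{eq:exact} extends to sets that depend measurably on $(\bw,\bth)$. Let $B$ be the set of atoms carrying the $k$ largest weights, with ties broken by label. As $B$ has at most $k$ points,
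\begin{equation}\label{eq:nec}
1-R_k(\bw)=G(B)=\EE[G^\star(B)\mid\bw,\bth]\le1-\EE[R_k(\tw)\mid\bw,\bth].
\end{equation}
Averaging over $\bth$ gives \eqref{eq:crit}.

Conversely, assume \eqref{eq:crit}. After relabeling, both $\bw$ and $\tw$ are nonincreasing. The sequence $a_i=\EE[\tilde w_i\mid\bw]$ then satisfies the hypotheses of Lemma~\ref{lem:labels}(2). Take the resulting matrix $(d_{ij})$ and draw $J$ as in Lemma~\ref{lem:labels}(1), independently of $(K,\tw)$ given $\bw$. Then
\[
\EE[G^\star(A)\mid\bw,\bth]=\sum_ia_i\Big\{\sum_jd_{ij}\delta_{\theta_j}(A)+\Big(1-\sum_jd_{ij}\Big)G_0(A)\Big\}=G(A).
\]

\smallskip\noindent\textbf{(2)} Clearly (a) implies (b). Under (b), we may take $(\bw,\bth)$ independent of $H$ given $G$. Then \eqref{eq:nec} applies to $H$, so $\EE[R_k(\bu)\mid\bw]\le R_k(\bw)$ for all $k$, and Jensen's inequality gives (c).

Assume (c). We use the following form of the theorem of \citet{Strassen1965}; see \citet[Section~3.4]{MS2002}. If bounded random vectors $U,U'$ in $\mathbb R^k$ satisfy $\EE\psi(U)\le\EE\psi(U')$ for all convex nonincreasing $\psi$, they can be coupled so that $\EE[U'\mid U]\le U$ coordinatewise. Apply it to the first $k$ remainders, and extend the result to a coupling of the full sequences $R(\bw)$ and $R(\bu)$ in $[0,1]^{\mathbb N}$. A subsequential weak limit as $k\to\infty$ has the same marginals. It satisfies
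\[
\EE\big[\{R_l(\bu)-R_l(\bw)\}\,g(R(\bw))\big]\le0
\]
for every $l$ and every continuous $g\ge0$ depending on finitely many coordinates. Hence $\EE[R_l(\bu)\mid R(\bw)]\le R_l(\bw)$. The remainders determine the ranked weights, so this coupling defines a conditional law for the ranked version of $\bu$ given $\bw$. Part (1) now yields (a).
\end{proof}

For a schedule that does not depend on the atoms, the construction of \citet{Mena2025} is a two-stage representation with $J_i=i$, and so is one solution of \eqref{eq:crit}. There are many others. In particular, the second stage can be an MFM, and the mean remainders of $G$ determine how heavy the tail of its number of components can be.

\begin{corollary}\label{cor:mfm}
Let $H=D_{K,\gamma}$ with $K$ random and $\gamma>0$ fixed. If $\PP(K>k)\le\EE R_k(\bw)$ for all $k$, then $G\preceq H$. Conversely, $G\preceq H$ implies
\[
\PP\{K\ge4(1+1/\gamma)k\}\le2\,\EE R_k(\bw),\qquad k\ge1.
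\]
\end{corollary}

\begin{proof}
Let $N\in\mathbb N\cup\{\infty\}$ satisfy $\PP(N>k\mid\bw)=R_k(\bw)$. The hypothesis allows a coupling with $K\le N$. Under it, $\EE[R_k(\bu)\mid\bw]\le\PP(K>k\mid\bw)\le R_k(\bw)$.

For the converse, $1-R_k(\bu)\le(k\sum_iu_i^2)^{1/2}$ and
\begin{equation}\label{eq:dirsq}
\EE\Big[\sum_iu_i^2\,\Big|\,K\Big]=\frac{\gamma+1}{K\gamma+1}\le\frac{1+1/\gamma}{K}.
\end{equation}
Thus $\EE[R_k(\bu)\mid K]\ge1/2$ when $K\ge4(1+1/\gamma)k$. Finally, $\EE R_k(\bu)\le\EE R_k(\bw)$ by \eqref{eq:test}.
\end{proof}

\section{Simulation with a prescribed number of atoms}

Representations with at most $m$ atoms are easy to find once the labels are free; the empirical measure of $m$ draws from $G$ is one. We now identify the best of them.

In this section the weights are ranked, $w_1\ge w_2\ge\cdots$, and $w_\infty=0$. Let $\tau_m$ be the solution in $[w_m,\infty)$ of
\begin{equation}\label{eq:tau}
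\sum_{j=1}^m\max(w_j,\tau_m)=1.
\end{equation}
It exists and is unique, because the left side is continuous and strictly increasing on that interval and is at most one at $w_m$.

\begin{theorem}\label{thm:best}
For every SSP $G$ there is a single random label sequence $J$ such that the measures
\[
G_m^\star=\sum_{i=1}^m\max(w_{J_i},\tau_m)\,\delta_{\vartheta_i},\qquad m\ge1,
\]
have the following properties.
\begin{enumerate}
\item Each $G^\star_m$ is a two-stage representation of $G$. So is $G_K^\star$, for $K$ drawn from any conditional law given $\bw$, independently of $J$ and the atoms.
\item If $H$ is a finite SSP with at most $m$ atoms, then $G\preceq H$ if and only if $G^\star_m\preceq H$. In that case, for all Borel sets $A_1,\dots,A_l$ and all convex $\varphi:\mathbb R^l\to\mathbb R$,
\[
\EE\,\varphi\big(G_m^\star(A_1),\dots,G_m^\star(A_l)\big)\le\EE\,\varphi\big(H(A_1),\dots,H(A_l)\big).
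\]
\end{enumerate}
\end{theorem}

In law, therefore, every representation with at most $m$ atoms arises by adding conditionally centered noise to $G^\star_m$.

\begin{proof}
Let $r=\#\{j\ge1:w_j>\tau_m\}$. Then $r<m$, and \eqref{eq:tau} reads $R_r(\bw)=(m-r)\tau_m$.

\smallskip\noindent\textbf{(1)} Equation \eqref{eq:tau} shows that $\tau_m$ is nonincreasing in $m$. With the convention $0/0=0$, put
\[
\pi_j(m)=\frac{w_j}{\max(w_j,\tau_m)},\qquad\pi_j(0)=0,\qquad d_{mj}=\pi_j(m)-\pi_j(m-1)\ge0.
\]
The column sums of $(d_{mj})$ are at most one. If $\tau_m>0$, then $\sum_j\pi_j(m)=m-w_0/\tau_m$, so the $m$th row sum is also at most one. If $\tau_m=0$, then $m\ge2$, $w_1+\dots+w_{m-1}=1$ and $\tau_{m-1}=w_{m-1}$, so the $m$th row vanishes. Lemma~\ref{lem:labels}(1) therefore provides $J$ with
\[
\PP\big(j\in\{J_1,\dots,J_m\}\mid\bw\big)=\pi_j(m)\qquad\text{for all }j\text{ and }m.
\]
The labels $1,\dots,r$ are included a.s. Hence the ranked weights of $G^\star_m$ are
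\[
\bu^{(m)}=(w_1,\dots,w_r,\tau_m,\dots,\tau_m),
\]
which sum to one. The conditional mean mass at $\theta_j$ is $\pi_j(m)\max(w_j,\tau_m)=w_j$. The remaining mean mass $w_0$ lies on the atoms $\theta_i'$, so \eqref{eq:exact} holds. Conditioning on $K$ gives the second assertion.

\smallskip\noindent\textbf{(2)} Suppose $G\preceq H$, and take a representation with weights $\tw$ and $G^\star$ distributed as $H$. The sequence $k\mapsto\EE[R_k(\tw)\mid\bw]$ is convex, vanishes for $k\ge m$, and is at most $R_k(\bw)$ for $k\ge0$. The sequence $R_k(\bu^{(m)})$ equals $R_k(\bw)$ for $k\le r$, is affine on $\{r,\dots,m\}$, and vanishes for $k\ge m$. It follows that
\[
\EE[R_k(\tw)\mid\bw]\le R_k(\bu^{(m)}),\qquad k\ge1.
\]
Jensen's inequality and \eqref{eq:test} give $G^\star_m\preceq H$. The converse holds because $G\preceq G^\star_m$ and \eqref{eq:test} is transitive. The inequality for $\varphi$ is Jensen's inequality under the coupling (b) of Theorem~\ref{thm:all}.
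\end{proof}

For a fixed finite probability vector, the threshold \eqref{eq:tau} is that of \citet{FC2003}. \citet{Barnes2024} prove it optimal for convex permutation-invariant divergences, and nested samples with these inclusion probabilities appear in \citet{Tille1996}. Theorem~\ref{thm:best} adds the factorization in (2). It holds for infinite and improper SSPs, and it needs no symmetry of $\varphi$.

\subsection{Error comparisons}

Schedule representations have unbounded size, so they should be compared with $G_m^\star$ at equal expected size. The next result does so by the usual variance argument for sampling proportional to size. We write $\|\bw\|^2=\sum_{j\ge1}w_j^2$.

\begin{proposition}\label{prop:err}
\begin{enumerate}
\item Every two-stage representation satisfies
\begin{equation}\label{eq:mse}
\EE\big[\{G^\star(A)-G(A)\}^2\mid\bw\big]=G_0(A)\{1-G_0(A)\}\big(\EE[\|\tw\|^2\mid\bw]-\|\bw\|^2\big).
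\end{equation}
Among those with $\EE[K\mid\bw]\le m$, the measure $G_m^\star$ minimizes \eqref{eq:mse} for every $A$.
\item Almost surely, $d_{\mathrm{TV}}(G,G^\star_m)\le\min\{mR_{m-1}(\bw),\,2R_{\lfloor m/2\rfloor}(\bw)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1)} By \eqref{eq:exact}, the left side of \eqref{eq:mse} equals $\mathrm{Var}(G^\star(A)\mid\bw)-\mathrm{Var}(G(A)\mid\bw)$. The formula follows because the atoms are i.i.d.

Put $y_j=\max(w_j,\tau_m)$ for $j\in\mathbb N\cup\{\infty\}$, and $S=\|\bu^{(m)}\|^2$. The conditional mean mass on label $j\in\mathbb N$ is $w_j$, so
\[
\EE\Big[\sum_{i\le K}\tilde w_iy_{J_i}\,\Big|\,\bw\Big]=\sum_{j\le r}w_j^2+\tau_mR_r(\bw)=S.
\]
Also $\sum_{i\le K}y_{J_i}^2\le K\tau_m^2+\sum_{j\le r}(w_j^2-\tau_m^2)$, which has conditional mean at most $S$. Summing $\tilde w_i^2\ge2\tilde w_iy_{J_i}-y_{J_i}^2$ over $i\le K$ gives $\EE[\|\tw\|^2\mid\bw]\ge S$.

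\smallskip\noindent\textbf{(2)} The two measures agree at $\theta_1,\dots,\theta_r$, so their distance is at most $R_r(\bw)\le m\tau_m$. By \eqref{eq:tau}, $(m-l)\tau_m\le R_l(\bw)$ for each $l<m$. Take $l=m-1$ and $l=\lfloor m/2\rfloor$.
\end{proof}

The total variation bound of \citet[Proposition~1]{Mena2025} contains a reweighting term $(\xi_1-\xi_k)/(\xi_1+\xi_k)$, which tends to one as $k$ grows. No such term occurs in (2), and the bound tends to zero for every proper SSP.

\section{Dirichlet weights at the second stage}

We now ask whether the second stage can be the standard $m$-component prior. For $m\ge2$ define
\[
\gamma_m=\sup\{\gamma>0:G\preceq D_{m,\gamma}\},
\]
with $\sup\emptyset=0$, and abbreviate $R_k=R_k(\bw)$. Condition \eqref{eq:test} involves all convex nonincreasing functions of the remainders. Up to a constant factor in $\gamma$, at most $m$ moments turn out to suffice. Let $t_m$ be the supremum of those $t\in(0,1/m]$ for which
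\begin{equation}\label{eq:tm}
\EE\big[R_j^{-mt}\big]\le2^j\quad\text{and}\quad\EE\big[(R_{m-j}\cdots R_{m-1})^{-t}\big]\le(m/j)^j,\qquad1\le j\le m/2.
\end{equation}
If $t_m>0$, then \eqref{eq:tm} holds on all of $(0,t_m]$ by monotone convergence. The notation $x_m\asymp y_m$ means that, for all large $m$, each is at most a constant multiple of the other.

\begin{theorem}\label{thm:dir}
Let $G$ be an SSP that is not a.s.\ equal to $G_0$, so that $s=\EE\|\bw\|^2>0$.
\begin{enumerate}
\item For $m\ge2/s$ we have $\gamma_m\le320s^{-2}t_m$. In the other direction, for $p,\rho\in(0,1]$ there is $\kappa=\kappa(p,\rho)>0$ such that, for every $m\ge2$, the condition
\[
\PP(R_k\ge\rho^k\text{ for all }k<m)\ge p
\]
implies $G\preceq D_{m,\gamma}$ for all $0<\gamma\le\kappa t_m$. Consequently,
\[
\gamma_m\asymp t_m\qquad\text{whenever}\qquad\PP\Big(\inf_{k\ge1}R_k^{1/k}>0\Big)>0.
\]
\item For each $m\ge2$, $\gamma_m>0$ if and only if $\EE R_{m-1}^{-t}<\infty$ for some $t>0$.
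\item Always $\gamma_m=O(1/m)$. Moreover, $\gamma_m\asymp1/m$ if and only if there are $t>0$ and $C<\infty$ such that
\begin{equation}\label{eq:expmom}
\EE R_k^{-t}\le C^k,\qquad k\ge1.
\end{equation}
\end{enumerate}
\end{theorem}

We use the size-biased ordering of the weights $\bu$ of $D_{m,\gamma}$. In that order they equal $v_i^\star\prod_{l<i}(1-v_l^\star)$, with independent lengths
\begin{equation}\label{eq:sb}
v^\star_i\sim\Be\big(1+\gamma,(m-i)\gamma\big)\quad(i<m),\qquad v_m^\star=1;
\end{equation}
see \citet[Section~3.2]{Pitman2006}. We also need some standard properties of beta laws.

\begin{lemma}\label{lem:beta}
Let $Y\sim\Be(a,b)$.
\begin{enumerate}
\item If $0<a'\le a$ and $b'\ge b$, there is $Z\in(0,1]$, independent of $Y$, with $ZY\sim\Be(a',b')$.
\item If $0\le t\le a/2$, then $\log\EE Y^{-t}\le2t(b+1)/a$.
\item The weights $\bu$ of $D_{m,\gamma}$ can be coupled with independent exponential variables $E_i$ of rates $(m-i)\gamma$, $i<m$, so that $R_k(\bu)\le e^{-(E_1+\dots+E_k)}$ for all $k<m$.
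\end{enumerate}
\end{lemma}

\begin{proof}
The integral formula for the digamma function $\Psi$ gives, for $t\ge0$,
\[
\log\EE Y^t=-\int_0^\infty(1-e^{-tx})\frac{e^{-ax}(1-e^{-bx})}{x(1-e^{-x})}\,dx.
\]
Thus $-\log Y$ is infinitely divisible, with a L\'evy density that decreases in $a$ and increases in $b$. For (1), let $-\log Z$ be the driftless nonnegative infinitely divisible variable whose L\'evy density is the difference of those for $(a',b')$ and $(a,b)$.

For (2), write $\log\EE Y^{-t}=\int_0^t\{\Psi(a+b-x)-\Psi(a-x)\}\,dx$. Since $\log y-1/y\le\Psi(y)\le\log y$, the integrand is at most $(b+1)/(a-x)$.

For (3), note that $e^{-E_i}\sim\Be((m-i)\gamma,1)$. By (1) we can arrange $1-v_i^\star\le e^{-E_i}$, independently over $i$. It remains to use $R_k(\bu)\le\prod_{i\le k}(1-v_i^\star)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
\textbf{(1) Upper bound.} Suppose $G\preceq D_{m,\gamma}$, and put $B=\max(1,m\gamma)$ and $t=\gamma/(20B^2)$. Let $u_1,\dots,u_m$ be the exchangeable Dirichlet coordinates. Lemma~\ref{lem:beta}(2) gives
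\[
\log\EE u_1^{-t}\le\tfrac15,\qquad\log\EE(v_i^\star)^{-mt}\le\tfrac15\quad(i\le m),\qquad\log\EE(1-v_i^\star)^{-mt}\le\tfrac35\quad(i\le m/2).
\]
Each of these moments is therefore below $2$.

Let $j\le m/2$. Any $j$ atoms omit one of the first $j+1$ in size-biased order, so $R_j(\bu)$ is at least the smallest of those $j+1$ weights. Hence
\[
\EE R_j(\bu)^{-mt}\le\sum_{i=1}^{j+1}2^i\le2^{4j}.
\]
Next, $R_{m-i}(\bu)$ is at least the $i$th smallest coordinate of $\bu$. Summing over the possible positions of the $j$ smallest coordinates,
\[
\EE\prod_{i=1}^jR_{m-i}(\bu)^{-t}\le\binom mj\frac{\Gamma(\gamma-t)^j\,\Gamma(m\gamma)}{\Gamma(\gamma)^j\,\Gamma(m\gamma-jt)}\le\binom mj(\EE u_1^{-t})^j\le\Big(\frac{2em}j\Big)^j\le\Big(\frac mj\Big)^{4j}.
\]
The second inequality uses the log-convexity of $\Gamma$.

By \eqref{eq:test}, both bounds also hold for the remainders of $\bw$. Jensen's inequality then shows that $t/4$ satisfies \eqref{eq:tm}, so
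\begin{equation}\label{eq:upper}
t_m\ge\gamma/(80B^2).
\end{equation}
Finally, \eqref{eq:mse} and \eqref{eq:dirsq} give $s\le1/m+1/(m\gamma)$. For $m\ge2/s$ this implies $B\le2/s$, which proves the upper bound.

\smallskip\noindent\textbf{(1) Lower bound.} Let $t=t_m>0$ and $\gamma=\varepsilon t$. By R\'enyi's representation, the sums $\gamma(E_1+\dots+E_k)$ in Lemma~\ref{lem:beta}(3) can be realized as the order statistics $X_{(1)}\le\dots\le X_{(m-1)}$ of independent standard exponential variables $X_1,\dots,X_{m-1}$. Let $Q$ be the joint law of $(X,\bu)$. For fixed $\bw$ put
\[
\ell_k=-t\log R_k,\qquad A_{\bw}=\{X_{(k)}\ge\varepsilon\ell_k\text{ for all }k<m\}.
\]
The $\ell_k$ are nondecreasing and a.s.\ finite. On $A_{\bw}$ we have $R_k(\bu)\le R_k$ for every $k$. We first show that $\EE[1/Q(A_{\bw})]$ is close to one for small $\varepsilon$, uniformly in $m$. We then turn this estimate into a coupling.

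\emph{Step 1: a deterministic boundary.} Let $h_k=\log\{m/(m-k)\}$, $0<\delta<1/e$ and $j=m-k$. Markov's inequality for $\exp(-jX_{(k)}/\delta)$ gives
\[
Q(X_{(k)}\le\delta h_k)\le e^{jh_k}\prod_{n=j}^{m-1}\Big(1+\frac j{\delta n}\Big)^{-1}\le(e\delta)^{jh_k}.
\]
Here we used $1+x/\delta\ge(1+1/\delta)^x$ on $[0,1]$, and $\sum_{n=j}^{m-1}1/n\ge h_k$. Since $h_k\ge k/m$, we have $jh_k\ge\min(j,k)/2$. Therefore
\[
Q(X_{(k)}\ge\delta h_k\text{ for all }k<m)\ge q(\delta):=1-2\sum_{i\ge1}(e\delta)^{i/2},
\]
and $q(\delta)\to1$ as $\delta\to0$.

\emph{Step 2: the excess over that boundary.} Define
\[
Y=\max_{1\le j\le m/2}(m\ell_j-2j)_+,\qquad Z=\max_{1\le j\le m/2}\Big(\sum_{i=1}^j\ell_{m-i}-2j\log\frac mj\Big)_+.
\]
By \eqref{eq:tm}, $\EE e^Y\le1+\sum_{j\ge1}(2/e^2)^j\le2$ and $\EE e^Z\le1+\sum_{j\ge1}2^{-j}=2$.

Let $j^*$ be the largest $j\le m/2$ with $\ell_{m-j}>4\log(m/j)$, or $0$ if there is none. If $j^*\ge1$, monotonicity gives $\sum_{i\le j^*}\ell_{m-i}\ge4j^*\log(m/j^*)$. In all cases, then,
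\[
\sum_{i\le j^*}\ell_{m-i}\le2Z,\qquad\qquad\ell_k\le Y/m+4h_k\quad(k<m-j^*).
\]
The second bound comes from the definition of $Y$ when $k\le m/2$, and from that of $j^*$ otherwise. Hence $A_{\bw}$ contains the intersection of the events
\[
\{X_{(k)}\ge\varepsilon Y/m+4\varepsilon h_k\text{ for all }k<m\}\quad\text{and}\quad\{X_i\ge\varepsilon\ell_{m-i}\text{ for all }i\le j^*\}.
\]
By lack of memory, the first has $Q$-probability at least $e^{-\varepsilon Y}q(4\varepsilon)$. The second has $Q$-probability at least $e^{-2\varepsilon Z}$. Increasing events in independent variables are positively correlated \citep{EPW1967}, so $Q(A_{\bw})\ge q(4\varepsilon)e^{-\varepsilon Y-2\varepsilon Z}$. For $\varepsilon$ below an absolute constant, H\"older's inequality gives
\[
\EE[1/Q(A_{\bw})]\le8^\varepsilon/q(4\varepsilon).
\]
Choose $\kappa\le p\rho$ so small that this holds, with right side at most $1+p$, for all $\varepsilon\le\kappa$.

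\emph{Step 3: the coupling.} Let $\mathcal W$ be the set of weight sequences with $R_k\ge\rho^k$ for all $k<m$, and let $p'=\PP(\bw\in\mathcal W)\ge p$. We specify the conditional law of $(X,\bu)$ given $\bw$ by a density $f_{\bw}$ with respect to $Q$.

For $\bw\notin\mathcal W$, put $f_{\bw}=\II_{A_{\bw}}/Q(A_{\bw})$. Averaging over $\bw$ only, let $\bar f=\EE[f_{\bw}\II\{\bw\notin\mathcal W\}]$. Then $\int\bar f\,dQ=1-p'$. Since $1/Q(A_{\bw})\ge1$, we also have
\[
0\le\bar f\le\EE[1/Q(A_{\bw})]-p'\le1.
\]
For $\bw\in\mathcal W$ we may thus take the probability density $f_{\bw}=(1-\bar f)/p'$. The average of $f_{\bw}$ over all $\bw$ is one, so $\bu$ has the required Dirichlet law.

Off $\mathcal W$, condition \eqref{eq:crit} holds by the definition of $A_{\bw}$. On $\mathcal W$ we have $f_{\bw}\le1/p$. As $m\gamma\le\varepsilon\le p\rho$, Lemma~\ref{lem:beta}(3) gives, for $k<m$,
\[
\EE[R_k(\bu)\mid\bw]\le\frac1p\prod_{i=1}^k\frac{(m-i)\gamma}{1+(m-i)\gamma}\le\frac{(m\gamma)^k}p\le\rho^k\le R_k.
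\]
For $k\ge m$, $R_k(\bu)=0$. Theorem~\ref{thm:all} now yields $G\preceq D_{m,\gamma}$. If $\inf_kR_k^{1/k}>0$ with positive probability, one pair $(p,\rho)$ serves for all $m$.

\smallskip\noindent\textbf{(2)} If $\gamma_m>0$, then $t_m>0$ by \eqref{eq:upper}, and the case $j=1$ of \eqref{eq:tm} gives the negative moment. Conversely, if that moment is finite, dominated convergence shows that \eqref{eq:tm} holds for small $t$. Also $R_{m-1}>0$ a.s., so the lower bound in (1) applies with some $(p,\rho)$.

\smallskip\noindent\textbf{(3)} The first claim follows from (1) and $t_m\le1/m$. If $\gamma_m\asymp1/m$, then $mt_m\ge c>0$ for large $m$, and \eqref{eq:tm} gives $\EE R_j^{-c}\le2^j$ for every $j$.

Conversely, \eqref{eq:expmom} and Jensen's inequality give $c\in(0,1]$ with $\EE R_k^{-c}\le2^k$ for all $k$. For $j\le m/2$ it follows that
\[
\EE(R_{m-j}\cdots R_{m-1})^{-c/m}\le(\EE R_{m-1}^{-c})^{j/m}\le2^j\le(m/j)^j.
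\]
Thus $t_m\ge c/m$. Moreover, $\sum_k\PP(R_k<\rho^k)\le\sum_k(2\rho^c)^k\le1/2$ for small $\rho$. The lower bound in (1) therefore applies to every $m$ with $p=1/2$.
\end{proof}

The moment conditions can be checked directly for the usual families.

\smallskip
{\it Stick-breaking priors.} Let $w_j=v_j\prod_{l<j}(1-v_l)$ with independent lengths, and suppose $\sup_j\EE[v_j^{-t}+(1-v_j)^{-t}]<\infty$ for some $t>0$. Since $R_k\ge\min_{1\le j\le k+1}w_j$, condition \eqref{eq:expmom} holds and $\gamma_m\asymp1/m$.

\smallskip
{\it Normalized completely random measures.} In the homogeneous case, suppose that the total mass $T$ has a finite moment of some positive order. Suppose also that the L\'evy measure gives $(x,\infty)$ mass at least $c\log(1/x)$ for $x\le x_0\le1$, with $c>0$. By inversion of the L\'evy tail, the $(k+1)$th largest jump is at least $x_0e^{-\Gamma_{k+1}/c}$, where $\Gamma_{k+1}\sim\mathrm{Gamma}(k+1,1)$. For small $t$, the Cauchy--Schwarz inequality gives
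\[
\EE R_k^{-t}\le x_0^{-t}(\EE T^{2t})^{1/2}(1-2t/c)^{-(k+1)/2}.
\]
So $\gamma_m\asymp1/m$ for the normalized stable, inverse Gaussian and generalized gamma processes.

\smallskip
{\it Intermediate orders.} Take geometric weights with $R_k=e^{-kL}$, where $\PP(L>x)=\exp(-x^\beta)$ and $\beta>1$. For $y>0$, $\log\EE e^{yL}$ is within constant factors of $\max\{y,y^{\beta/(\beta-1)}\}$. The first inequality in \eqref{eq:tm} involves $y=mtj$, and here it implies the second. Hence $\gamma_m\asymp m^{-1-1/\beta}$, and every power strictly between $m^{-1}$ and $m^{-2}$ occurs.

\subsection{Exact thresholds}

For the families emphasized by \citet{Mena2025}, the constants can also be found.

\begin{proposition}\label{prop:exact}
Let $m\ge2$.
\begin{enumerate}
\item Let $w_j=V(1-V)^{j-1}$ with $V\sim\Be(a,b)$. Suppose that $a\le1$, or that $m\ge2(1+b)\{b\,\mathrm B(a,b)\}^{-2/b}$, where $\mathrm B$ is the beta function. Then $G\preceq D_{m,\gamma}$ if and only if $\binom m2\gamma\le b$.
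\item Let $G$ be a Pitman--Yor process with $0\le\sigma<1$ and $\alpha>-\sigma$. Then $G\preceq D_{m,\gamma}$ if and only if $(m-1)\gamma\le\alpha+\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1)} Here $R_k=(1-V)^k$. If $G\preceq D_{m,\gamma}$ and $t<\gamma$, then \eqref{eq:test} gives
\[
\EE(1-V)^{-t\binom m2}\le\EE\prod_{k<m}R_k(\bu)^{-t}\le\EE\prod_{i\le m}u_i^{-t}<\infty.
\]
The left side is finite only if $t\binom m2<b$. Hence $\binom m2\gamma\le b$.

Conversely, suppose $\binom m2\gamma\le b$, and multiply the $E_i$ of Lemma~\ref{lem:beta}(3) by $\binom m2\gamma/b$. The bound on $R_k(\bu)$ persists. The new rates $\lambda_i=b(m-i)/\binom m2$ sum to $b$, so $M=\min_iE_i$ is exponential with rate $b$.

The distribution function $F$ of $1-V$ satisfies $F(x)\le Cx^b$. For $a\le1$ this holds with $C=1$, by Lemma~\ref{lem:beta}(1). For $a>1$ it holds with $C=1/\{b\,\mathrm B(a,b)\}\ge1$. Set
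\[
1-V=F^{-1}(e^{-bM})\ge C^{-1/b}e^{-M}.
\]
If $a\le1$, then $R_k(\bu)\le e^{-kM}\le R_k$, and \eqref{eq:crit} holds.

If $a>1$, put $\eta=\{2(1+b)/m\}^{1/2}$, so that $\eta\le C^{-1/b}\le1$. The index $I$ attaining the minimum is independent of $M$, and $\PP(I=1)=2/m$. Given $(M,I)$, the variables $E_i-M$ with $i\ne I$ are independent exponentials of rates $\lambda_i\le2b/m$. Therefore
\[
\EE\Big[\prod_{i\le k}e^{-(E_i-M)}\,\Big|\,M\Big]\le
\begin{cases}2/m+2b/m,&k=1,\\(2b/m)^{k-1},&2\le k<m.\end{cases}
\]
Both bounds are at most $\eta^k$. Since $V$ and $M$ determine each other, $\EE[R_k(\bu)\mid V]\le(\eta e^{-M})^k\le R_k$, as required.

\smallskip\noindent\textbf{(2)} Use the stick-breaking form of $G$, with independent lengths $v_j\sim\Be(1-\sigma,\alpha+j\sigma)$. Since $R_1\le1-v_1$, we have $\EE R_1^{-(\alpha+\sigma)}=\infty$. On the other hand, $\EE R_1(\bu)^{-t}\le m\,\EE(1-u_1)^{-t}$ is finite for $t<(m-1)\gamma$. Necessity follows from \eqref{eq:test}.

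For sufficiency, recall that the stick-breaking order is size-biased \citep{Pitman1996}. That is, given $G$ and $\theta_1,\dots,\theta_{j-1}$, the atom $\theta_j$ is a draw from $G$ conditioned to avoid the earlier atoms. Hence
\[
T_j=\sum_{l=1}^{j-1}w_l\delta_{\theta_l}+\Big(1-\sum_{l=1}^{j-1}w_l\Big)\delta_{\theta_j}
\]
satisfies $\EE[T_j(A)\mid G]=G(A)$. This is the ordered estimator of \citet{Raj1956}.

As $(m-j)\gamma\le\alpha+j\sigma$, Lemma~\ref{lem:beta}(1) provides independent $Z_1,\dots,Z_{m-1}$, independent of $(\bw,\bth)$, with $Z_j(1-v_j)\sim\Be((m-j)\gamma,1+\gamma)$. Put $Z_m=0$ and
\[
H=\sum_{j=1}^m(1-Z_j)Z_1\cdots Z_{j-1}\,T_j.
\]
The coefficients sum to one, so $\EE[H(A)\mid G]=G(A)$. The mass of $H$ outside $\{\theta_1,\dots,\theta_k\}$ is $\prod_{j\le k}Z_j(1-v_j)$. Thus the stick-breaking lengths of $H$ have the law \eqref{eq:sb}, and $H$ is distributed as $D_{m,\gamma}$. This verifies condition (b) of Theorem~\ref{thm:all}.
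\end{proof}

For the Dirichlet process, $\gamma_m=\alpha/(m-1)$, slightly above the customary $\alpha/m$. For geometric weights with the uniform prior on $V$ used in the experiments of \citet{Mena2025}, $\gamma_m=2/\{m(m-1)\}$ for every $m\ge2$.

\section{SSP mixtures and the number of components}

Let $x_1,\dots,x_n$ be conditionally i.i.d.\ with density $\int f(x\mid\theta)\,G(d\theta)$. Given $(\bw,\bth)$, draw an independent copy of $G^\star$ for each observation, and generate that observation from its own finite mixture. By \eqref{eq:exact}, the joint law of $(G,x_1,\dots,x_n)$ is unchanged. Every solution of \eqref{eq:crit} therefore gives an exact augmentation. As in \citet{Mena2025,Mena2026}, separate copies are needed, because $\EE G^\star(A)^2-\EE G(A)^2$ is the mean of \eqref{eq:mse} and is in general positive.

For a single $m$, the proof of Theorem~\ref{thm:best} uses only the inclusion probabilities $\pi_j(m)$. These can be realized by systematic sampling \citep{Madow1949}. Suppose $G$ is proper with infinitely many atoms, and cut $[0,m)$ into consecutive half-open intervals of lengths $\pi_j(m)$. For $y\in[0,1)$, let $S(y)$ consist of the $m$ labels whose intervals meet $y+\mathbb Z$. With allocation variable $z_i$, the augmented density is
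\[
p(x_i,z_i,y_i\mid\bw,\bth)=\II\{z_i\in S(y_i)\}\max(w_{z_i},\tau_m)\,f(x_i\mid\theta_{z_i}).
\]
Integrating out $y_i$ gives $w_{z_i}f(x_i\mid\theta_{z_i})$. An update of $z_i$ needs $m$ kernel evaluations, whatever the tail of the prior. We make no claim here about mixing times or about the cost of generating the weights.

The number of atoms of the second stage can also follow any prior used for a finite mixture. Under \eqref{eq:expmom}, the proof of Theorem~\ref{thm:dir}(3) gives a constant $c>0$ with $G\preceq D_{m,c/m}$ for every $m\ge2$, and the case $m=1$ is immediate from \eqref{eq:crit}. Condition \eqref{eq:test} is preserved under mixing. Hence $G\preceq D_{K,c/K}$ for every law of $K$, and the second stage is then a dynamic MFM in the sense of \citet{FMG2021}.

\section{Conclusions}

The ranked remainders of an SSP determine all of its exact two-stage finite representations. The criterion requires no properness, and it places the schedule construction within a larger class. That class contains a best member of every fixed size and, under explicit conditions, the standard finite mixture models.

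Two questions remain open. Theorem~\ref{thm:dir} does not give the order of $\gamma_m$ when $\inf_kR_k^{1/k}=0$ almost surely, although parts (2) and (3) still apply. We also do not know whether the optimality of $G^\star_m$ in convex order leads to better mixing of the associated Gibbs sampler.

\end{document}
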